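# Exponential decoupling without loss, and entropy tensorization, for weighted sampling without replacement and random minimum spanning trees

Claude

*Autonomous unpublished manuscript*

ABSTRACT. – Let $x_1,\dots,x_n$ be drawn one at a time from a finite matroid of rank $n$, each with probability proportional to a fixed positive weight among the units not spanned by the earlier draws. This covers weighted sampling without replacement, and the minimum spanning tree of a finite connected graph with i.i.d. continuous edge lengths. Let $\mathcal G=\sigma(x_1,\dots,x_n)$ and let $\{y_i\}$ be the $\mathcal G$-*conditionally independent* sequence *tangent* to $\{x_i\}$. We show that for every real function $b$ of the units and every real $\lambda$,

$$(*)\qquad \log \mathrm E\exp\Big(\lambda\sum_{i=1}^n b(x_i)\Big)\le \mathrm E\log \mathrm E\Big[\exp\Big(\lambda\sum_{i=1}^n b(y_i)\Big)\,\Big|\,\mathcal G\Big].$$

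Thus the factor 2 and the square root in de la Peña's general inequality disappear, and the logarithm passes inside the expectation. In particular, the moment generating function of the sum is at most the product of those of its terms. We deduce $(*)$ from a sharper bound, which carries a finite population correction. For arbitrary statistics of the unordered sample we prove the Efron–Stein inequality and the tensorization of entropy, both with the optimal constant 1. Among hereditary constraints on the sample, matroids are the only ones for which $(*)$, or the Efron–Stein inequality, holds for all weights.

*Key words:* Decoupling, successive sampling, minimum spanning tree, matroid, moment generating function, jackknife, entropy.

*A.M.S. Classification:* 60E15, 62D05, 60C05, 05B35.

## 0. INTRODUCTION

This paper concerns samples drawn without replacement and with unequal probabilities, possibly under a constraint such as containing no cycle. Such samples need not be exchangeable or negatively correlated. We show that they nevertheless satisfy the basic exponential, variance and entropy inequalities for independent variables, with the same constants.

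If $S$ is a sum of adapted variables and $S'$ is the sum of their decoupled version, de la Peña [9] proved that

$$\mathrm Ee^{\lambda S}\le \sqrt{\mathrm Ee^{2\lambda S'}}. \tag{0.1}$$

Hitczenko [16] compared the $L_p$ norms, and de la Peña, Yao and Alemayehu [10] proved that $\operatorname{Var}S\le2\operatorname{Var}S'$. In this generality the factor 2 cannot be lowered. The statistical application in [9] is *conditionally independent sampling*, the decoupled version of simple random sampling without replacement. It is set beside the theorem of Hoeffding [17], which compares sampling with and without replacement at no cost in the constants, but requires equal probabilities. The decoupled sample is defined for every sequential design and always has the correct mean. This raises the question of which designs can be decoupled at no cost.

The first case to consider is weighted, or *successive*, sampling, whose asymptotic theory is due to Rosén [20]. Alexander [1] found that its inclusion indicators can be positively correlated. Ben-Hamou, Peres and Salez [4] proved a comparison in the increasing convex order when values and weights are similarly ordered. For general values they obtained a sub-Gaussian bound in terms of the range, with a finite population correction that degenerates as the weights spread out. Positive correlations also occur in the random minimum spanning tree [19], whose pair correlations are studied in [14] and [23]. Sharp variance and entropy inequalities are known for random bases with a strongly log-concave generating polynomial, such as uniform spanning trees [2], [3], [8]. Successive samples fall outside that class (Example 5).

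We show that, for weighted draws under a hereditary constraint, exponential decoupling costs nothing for all weights exactly when the constraint is a matroid (Theorems 1 and 4). Theorem 1 gives more. It bounds the fluctuations of a sum by the change in its *mean* when the weights are tilted, a relation that is an identity in exponential families. Theorem 2 treats nonlinear statistics. It shows that the jackknife is conservative for every statistic of the unordered sample, and that the entropy contraction of [8] holds here without log-concavity. For spanning trees, all our statistics are functions of the set of chosen edges and not of their lengths.

Several ingredients come from elsewhere. Exponential clocks are a classical device in successive sampling [13]. The function $\Phi$ of Section 2 is an expected maximum under Gumbel perturbations, of the kind used in [15] to estimate partition functions. The positivity of a matrix built from parallel classes, used in Lemma 2, also underlies the concavity theorem of Dughmi, Roughgarden and Yan [11]. The first step in the proof of Theorem 2 is a discrete form of the martingale and convexity argument of Wu [24]; see also [7].

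## 1. DEFINITIONS AND EXAMPLES

The population $U$ is a finite set of $N$ units with weights $w_a>0$. We write $w(A)=\sum_{a\in A}w_a$, and $A+a$, $A-a$ for the addition and removal of a unit.

DEFINITION 1. — *A nonempty family $\mathcal I$ of subsets of $U$ is* hereditary *if it is closed under taking subsets. It is a* matroid *if, moreover, whenever $I,J\in\mathcal I$ and $|I|<|J|$, there is $a\in J\setminus I$ with $I+a\in\mathcal I$.*

In a matroid $M$, the *rank* $r(A)$ is the largest size of a member of $\mathcal I$ contained in $A$. The *span* of $A$ is $\operatorname{sp}A=\{a:r(A+a)=r(A)\}$. The maximal members of $\mathcal I$, called *bases*, all have size $n=r(U)$. We discard units of rank zero, since they are never drawn. The *contraction* $M/a$ is the matroid on $U\setminus\operatorname{sp}\{a\}$ with rank function $A\mapsto r(A+a)-1$. See [21] for these notions.

DEFINITION 2. — *A* successive sample *from $M$ is a sequence $x_1,\dots,x_n$ such that*

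$$\mathrm P(x_k=a\mid x_1,\dots,x_{k-1})=\frac{w_a}{W_k},\qquad a\notin F_{k-1},$$

*where $F_k=\operatorname{sp}\{x_1,\dots,x_k\}$, $F_0=\emptyset$ and $W_k=w(U\setminus F_{k-1})$. The* unordered sample *is $B=\{x_1,\dots,x_n\}$, and the* inclusion probabilities *are $\pi_a=\mathrm P(a\in B)$.*

DEFINITION 3. — *Let $\mathcal G=\sigma(x_1,\dots,x_n)$. The* conditionally independent sample *consists of variables $y_1,\dots,y_n$, independent given $\mathcal G$, with $\mathrm P(y_k=a\mid\mathcal G)=w_a/W_k$ for $a\notin F_{k-1}$.*

*Example* 1. – Let $\mathcal I$ consist of all sets of at most $n$ units. Then $\{x_k\}$ is a weighted sample of size $n$ without replacement. With equal weights, $\{y_k\}$ is the scheme of [9, Example 2].

*Example* 2. – Let $U$ be the edge set of a finite connected graph and $\mathcal I$ the family of forests. Definition 2 describes Kruskal's algorithm, and $B$ is the minimum spanning tree for independent exponential lengths with rates $w_a$. The tree depends only on the order of the lengths. Equal weights therefore cover i.i.d. lengths with any continuous law.

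*Example* 3. – Divide $U$ into $n$ strata and allow at most one unit from each. Then $B$ consists of $n$ independent choices, so our setting contains all finite product spaces.

We shall use the following construction. Give the units independent exponential clocks $T_a$ with rates $w_a$. Scan them in order of increasing $T_a$, and keep each unit not spanned by those already kept. Call the kept units $x_1,\dots,x_n$ and their clocks $t_1<\dots<t_n$, and put $t_0=0$.

The sets $C_k=F_k\setminus F_{k-1}$ form an ordered partition $\mathcal C$ of $U$. For $a\in U$, let $k(a)$ be the index with $a\in C_{k(a)}$, and set

$$C(a)=C_{k(a)},\qquad \tau_a=t_{k(a)}.$$

Thus $\tau_a$ is the time at which $a$ becomes spanned.

A given ordered basis is kept at given times exactly when its clocks take those values and every other unit has $T_a>t_{k(a)}$. Hence the joint density of $(x_k,t_k)_{k\le n}$ is

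$$\Big(\prod_{k}w_{x_k}\Big)\exp\Big(-\sum_{a\in U}w_at_{k(a)}\Big)=\prod_k w_{x_k}e^{-W_k(t_k-t_{k-1})}. \tag{1.1}$$

Integrating out the times shows that $\{x_k\}$ is a successive sample.

PROPOSITION 1. —

(i) *Given $\mathcal C$, the variables $x_1,\dots,x_n$ are independent, and $x_k=a$ with probability $w_a/w(C_k)$ for $a\in C_k$. Also, $\mathrm E(t_k\mid\mathcal G)=\sum_{j\le k}1/W_j$, which depends only on $\mathcal C$.*

(ii) *Fix $a\in U$. With the same clocks, the scan of $M/a$ keeps exactly the units $x_k$ with $k\ne k(a)$. In particular, $B-x_{k(a)}+a$ has the law of $B$ conditioned on $x_1=a$.*

(iii) *For every basis $B_0$ and every $c\in B_0$,*

$$\mathrm E\big[\tau_c\,w(C(c))\,\big|\,B=B_0\big]=1 .$$

*Proof.* — (i) Any unit of $C_k$ spans $F_k$ together with $F_{k-1}$. So the ordered bases that produce $\mathcal C$ are exactly the elements of $C_1\times\dots\times C_n$. The $W_k$ depend only on $\mathcal C$, and both claims follow from the right side of (1.1).

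(ii) Let $A_t=\{e:T_e\le t\}$. The scan of $M$ keeps a unit at each jump of $r(A_t)$. The scan of $M/a$ keeps one at each jump of $r(A_t+a)-1$, which equals $r(A_t)-1_{\{t\ge\tau_a\}}$. This proves the first claim. For the second, note that given $x_1=a$, the sequence $x_2,\dots,x_n$ is a successive sample from $M/a$.

(iii) Let $K(a)$ be the least subset of $B_0$ that spans $a$. For $u\in(0,\infty)^{B_0}$ put

$$Q(u)=\sum_{a\in U}w_a\max_{e\in K(a)}u_e .$$

By the left side of (1.1), the conditional density of $(T_e)_{e\in B_0}$ given $B=B_0$ is proportional to $e^{-Q}$. The function $Q$ is Lipschitz and $Q(u)\ge\sum_{e\in B_0}w_eu_e$. Almost everywhere, $\partial_cQ=w(C(c))$ and $u_c=\tau_c$. Integration by parts in $u_c$ gives $\int u_c(\partial_cQ)e^{-Q}=\int e^{-Q}$. ∎

## 2. MAIN INEQUALITIES

Throughout this section $M$ is any finite matroid, the weights are arbitrary, and $b:U\to\mathbb R$. Put

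$$S=\sum_{k=1}^n b(x_k),\qquad S'=\sum_{k=1}^n b(y_k).$$

Let $m(s)$ be the expectation of $S$ when the sample is drawn with the weights $w_ae^{sb(a)}$ in place of $w_a$.

THEOREM 1. — *For every real $\lambda$,*

$$\log\mathrm Ee^{\lambda S}\ \le\ \int_0^\lambda m(s)\,ds\ \le\ \mathrm E\log\mathrm E\big(e^{\lambda S'}\mid\mathcal G\big). \tag{2.1}$$

The first inequality is an equality in Example 3, for every $n$, $b$ and $\lambda$. In general, tilting the weights does not tilt the law of $B$ exponentially, and we need a substitute for the logarithm of the partition function. Define

$$\Phi_M(w)=-\sum_{k=1}^n\mathrm E\log t_k,\qquad \ell_a(w)=\mathrm E\log\tau_a ,$$

where the expectations are taken under the weights $w$.

LEMMA 1. — *These functions are smooth on $(0,\infty)^U$, and*

$$w_e\frac{\partial\Phi_M}{\partial w_e}=\pi_e,\qquad \frac{\partial\ell_a}{\partial w_e}=-R_{ae},\qquad\text{where}\quad R_{ae}(w)=\mathrm E\,\frac{1_{\{C(a)=C(e)\}}}{w(C(a))}.$$

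*Proof.* — Write $\log T_e=\log\xi_e-\theta_e$, where $\theta_e=\log w_e$ and the $\xi_e$ are standard exponentials. Each of $\log t_k$ and $\log\tau_a$ is a minimum of maxima of these variables. It is therefore integrable and 1-Lipschitz in each $\theta_e$.

For fixed $\theta$ the clocks are almost surely distinct, so their order is locally constant in $\theta$. Consequently

$$\frac{\partial\log t_k}{\partial\theta_e}=-1_{\{x_k=e\}},\qquad \frac{\partial\log\tau_a}{\partial\theta_e}=-1_{\{x_{k(a)}=e\}}\qquad\text{a.s.}$$

Dominated convergence allows us to take expectations, and $\mathrm P(x_{k(a)}=e)=w_eR_{ae}$ by Proposition 1(i). The resulting derivatives are rational functions of $w$ without poles on $(0,\infty)^U$, which gives smoothness. ∎

The next lemma is the main step. It rests on the symmetry of the matrix $R$.

LEMMA 2. — *Let $w,w'$ be positive weight vectors with totals $W,W'$, and let $d_a=\ell_a(w')-\ell_a(w)$. Then*

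$$W\log\frac W{W'}\ \le\ \sum_aw_ad_a\ \le\ \sum_aw_a\log\frac{w_a}{w'_a}, \tag{2.2}$$

*and*

$$\sum_aw'_ae^{d_a}\le W. \tag{2.3}$$

*Proof.* — Put $u=w'-w$. For $0\le s\le1$ let $v=w+su$ and $R=R(v)$. The matrix $R$ is symmetric, $Rv$ is the vector of ones, and

$$u^{\mathsf T}Ru=\mathrm E_v\sum_k\frac{u(C_k)^2}{v(C_k)}.$$

The Cauchy–Schwarz inequality, applied across the blocks and within each block, gives

$$\frac{u(U)^2}{v(U)}\le u^{\mathsf T}Ru\le\sum_a\frac{u_a^2}{v_a}. \tag{2.4}$$

By Lemma 1,

$$\frac d{ds}\sum_aw_a\ell_a(v)=-(v-su)^{\mathsf T}Ru=-u(U)+s\,u^{\mathsf T}Ru .$$

By (2.4), this derivative is at least $-Wu(U)/v(U)$ and at most $-\sum_aw_au_a/v_a$. Integrating over $[0,1]$ gives (2.2).

To prove (2.3) we introduce a third weight vector. Let $Z=\sum_aw'_ae^{d_a}$ and $q_a=w'_ae^{d_a}/Z$, so that $q(U)=1$. Apply the upper bound in (2.2) to the pair $(q,w')$ and the lower bound to the pair $(q,w)$:

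$$\sum_aq_a\big(\ell_a(w')-\ell_a(q)\big)\le\sum_aq_ad_a-\log Z,\qquad \sum_aq_a\big(\ell_a(w)-\ell_a(q)\big)\ge-\log W .$$

Subtracting the second from the first gives $\sum_aq_ad_a\le\sum_aq_ad_a-\log Z+\log W$. Hence $Z\le W$. ∎

*Proof of Theorem* 1. — Let $w'_a=w_ae^{\lambda b(a)}$, and use the notation of Lemma 2. By Lemma 1, the middle term of (2.1) equals

$$\Gamma_M=\Phi_M(w')-\Phi_M(w).$$

Proposition 1(ii) gives $\Phi_{M/a}=\Phi_M+\ell_a$, and therefore

$$\Gamma_{M/a}=\Gamma_M+d_a. \tag{2.5}$$

We argue by induction on the rank. In rank zero all three terms of (2.1) vanish. In positive rank, condition on $x_1$ and use the induction hypothesis, (2.5) and (2.3):

$$\mathrm Ee^{\lambda S}\le\sum_a\frac{w_a}We^{\lambda b(a)}e^{\Gamma_{M/a}}=e^{\Gamma_M}\,\frac1W\sum_aw'_ae^{d_a}\le e^{\Gamma_M}.$$

By conditional independence, the last term of (2.1) equals

$$\Lambda_M=\sum_{k=1}^n\mathrm E\log\frac{w'(U\setminus F_{k-1})}{w(U\setminus F_{k-1})}.$$

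Condition on $x_1$ again, and use the induction hypothesis, (2.5) and the lower bound in (2.2):

$$\Lambda_M=\log\frac{W'}W+\sum_a\frac{w_a}W\Lambda_{M/a}\ge\log\frac{W'}W+\Gamma_M+\sum_a\frac{w_a}Wd_a\ge\Gamma_M.\qquad∎$$

Because the logarithm in (2.1) stands inside the expectation, we may pass from conditionally independent variables to independent ones.

COROLLARY 1. — *For every real $\lambda$, we have $\mathrm Ee^{\lambda S}\le\mathrm Ee^{\lambda S'}$ and*

$$\mathrm Ee^{\lambda S}\le\prod_{k=1}^n\mathrm Ee^{\lambda b(x_k)}. \tag{2.6}$$

*Moreover,*

$$\operatorname{Var}S\le m'(0)\le\sum_{k=1}^n\mathrm E\operatorname{Var}\big(b(x_k)\mid x_1,\dots,x_{k-1}\big).$$

*Proof.* — The first claim follows from (2.1) and Jensen's inequality. The last term of (2.1) is also $\sum_k\mathrm E\log\mathrm E(e^{\lambda b(x_k)}\mid x_1,\dots,x_{k-1})$, and Jensen's inequality in each summand gives (2.6). Finally, the three terms of (2.1) agree to first order at $\lambda=0$, so their second derivatives there are ordered. ∎

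By the arithmetic–geometric mean inequality, the right side of (2.6) is at most the moment generating function for $n$ independent draws from $(\pi_a/n)$. The bounds of Chernoff, Hoeffding and Bennett therefore apply to $S$ unchanged.

The middle term of (2.1) gives more, since it reflects the exhaustion of the population. Put

$$\rho_a=(1-\pi_a)\log\frac1{1-\pi_a},$$

with $\rho_a=0$ if $\pi_a=1$. Then $\rho_a\le\pi_a$, and $\rho_a\to0$ as $\pi_a\to1$.

COROLLARY 2. — *Suppose $0\le b\le\Delta$. For every real $\lambda$,*

$$\log\mathrm Ee^{\lambda S}\le\sum_a\int_0^{\lambda b(a)}\big[1-(1-\pi_a)^{e^u}\big]\,du. \tag{2.7}$$

*In particular, with $v=\sum_a\rho_ab(a)^2$, for all $t>0$,*

$$\mathrm P(S-\mathrm ES\ge t)\le\exp\Big(-\frac{t^2}{2v+2\Delta t/3}\Big).$$

*Proof.* — Let $\sigma_a\in(0,\infty]$ be the first time at which $a$ is spanned by the other units whose clocks have rung. Then $1-\pi_a=\mathrm Ee^{-w_a\sigma_a}$. Let $\pi_a(s)$ be the inclusion probability under the weights $we^{sb}$, and couple the clocks as in Lemma 1. For $s\ge0$, tilting can only decrease $\sigma_a$. With Jensen's inequality this gives

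$$1-\pi_a(s)\ge\mathrm E\exp\big(-e^{sb(a)}w_a\sigma_a\big)\ge(1-\pi_a)^{e^{sb(a)}}. \tag{2.8}$$

For $s\le0$ both inequalities are reversed. Since $m(s)=\sum_ab(a)\pi_a(s)$, Theorem 1 yields (2.7) for either sign of $\lambda$.

By concavity in $z$, we have $1-(1-\pi_a)^z\le\pi_a+\rho_a(z-1)$. So for $\lambda\ge0$,

$$\log\mathrm Ee^{\lambda(S-\mathrm ES)}\le\sum_a\rho_a\big(e^{\lambda b(a)}-1-\lambda b(a)\big).$$

For $\lambda\Delta<3$ this is at most $v\lambda^2/(2-2\lambda\Delta/3)$. If $v>0$, apply Markov's inequality with $\lambda=t/(v+\Delta t/3)$. If $v=0$, then $S$ is constant. ∎

COROLLARY 3. — *Suppose $n<N$, and let $\Delta=\max b-\min b$. Then $\log\mathrm Ee^{\lambda(S-\mathrm ES)}\le v\lambda^2/2$ for every real $\lambda$, where*

$$v=\Delta^2\min\Big\{\frac n4,\ \frac{N-n}2\log\frac N{N-n}\Big\}.$$

*Proof.* — The first value comes from (2.6) and Hoeffding's lemma [17].

For the second, let $L_{ae}=w_e\,\partial\pi_a/\partial w_e$. By Lemma 1, $L$ is the Hessian of $\Phi_M$ in the variables $\log w_e$, so it is symmetric. Its rows sum to zero, because $\pi$ is unchanged when all weights are multiplied by one constant. Differentiating (2.8) at $s=0$, with $b$ the indicator of one unit, shows that $L_{aa}\le\rho_a$ and that $L_{ae}\le0$ for $a\ne e$. Hence

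$$m'(0)=\frac12\sum_{a\ne e}|L_{ae}|\big(b(a)-b(e)\big)^2\le\frac{\Delta^2}2\sum_a\rho_a\le\frac{\Delta^2}2(N-n)\log\frac N{N-n}.$$

The last step uses the concavity of $x\log(1/x)$ and $\sum_a(1-\pi_a)=N-n$. The bound does not involve the weights, so it holds for $m'(s)$ at every $s$. Now apply Theorem 1. ∎

In the setting of Example 1, [4, Theorem 2] has the variance factor

$$\Delta^2\min\Big\{4n,\ \frac{1+4\alpha}{\alpha(1-\alpha)}\,N\Big(\frac{N-n}N\Big)^\alpha\Big\},\qquad \alpha=\frac{\min w}{\max w}<1 .$$

Corollary 3 improves this for every $\alpha$, since $x\log(1/x)\le x^\alpha/(e(1-\alpha))$. For equal weights, Serfling's bound [22] avoids the logarithm.

The mixing argument of [9, Section 3] extends Corollary 1 to vectors. Let $b:U\to\mathbb R^d$, and let $\Psi(u)=\int e^{\langle t,u\rangle}\nu(dt)$ for a positive measure $\nu$; an example is $\Psi(u)=e^{\|u\|^2}$. Integration in $t$ gives $\mathrm E\Psi(S)\le\mathrm E\Psi(S')$. This does not extend to all convex functions.

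*Example* 4. – Draw two of three units with weights $4,1,1$ and values $0,1,-1$. Then $S=0$ with probability $1/15$, and $\mathrm E|S|=42/45$. The variables $b(y_1)$ and $b(y_2)$ are independent and symmetric, and vanish with probabilities $2/3$ and $4/15$. Hence $\mathrm E|S'|=1-\frac23\cdot\frac4{15}=37/45<\mathrm E|S|$.

## 3. INEQUALITIES FOR NONLINEAR STATISTICS

We now consider arbitrary functions of the unordered sample. For a positive variable $X$, write $\operatorname{Ent}X=\mathrm E(X\log X)-\mathrm EX\log\mathrm EX$.

THEOREM 2. — *Let $B$ be an unordered successive sample from a finite matroid of rank $n$, with arbitrary weights. Let $f$ and $g$ be real functions on the members of $\mathcal I$ of sizes $n$ and $n-1$ respectively. Then*

$$\operatorname{Var}f(B)\le\mathrm E\sum_{c\in B}\big(f(B)-g(B-c)\big)^2. \tag{3.1}$$

*If $f$ and $g$ are positive, then also*

$$\operatorname{Ent}f(B)\le\mathrm E\sum_{c\in B}\Big[f(B)\log\frac{f(B)}{g(B-c)}-f(B)+g(B-c)\Big]. \tag{3.2}$$

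*Proof.* — Let $D(u,v)$ denote $(u-v)^2$ or $u\log(u/v)-u+v$, and let $\mathcal H$ denote $\operatorname{Var}$ or $\operatorname{Ent}$ accordingly. In both cases $D$ is jointly convex, and

$$\mathcal H(X)=\mathrm ED(X,\mathrm EX)=\min_v\mathrm ED(X,v). \tag{3.3}$$

Let $\mathrm E_k$ be the conditional expectation given $\mathcal C$ and all $x_j$ with $j\ne k$. Set

$$f_k=\mathrm E_kf(B)=\sum_{a\in C_k}\frac{w_a}{w(C_k)}f(B-x_k+a),\qquad \bar t_k=\sum_{j\le k}\frac1{W_j},$$

where the formula for $f_k$ comes from Proposition 1(i). We first prove, by induction on the rank, that

$$\mathcal H(f(B))\le\mathrm E\sum_{k=1}^n\bar t_k\,w(C_k)\,D\big(f(B),f_k\big). \tag{3.4}$$

Rank zero is trivial. In positive rank, decompose according to $x_1$:

$$\mathcal H(f(B))=\mathrm E\,\mathcal H\big(f(B)\mid x_1\big)+\sum_a\frac{w_a}{W_1}D\big(\mathrm E[f(B)\mid x_1=a],\ \mathrm Ef(B)\big). \tag{3.5}$$

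Given $x_1$, the remaining draws form a successive sample from $M/x_1$, with partition $(C_2,\dots,C_n)$. By the induction hypothesis, the first term of (3.5) is at most

$$\mathrm E\sum_{k=2}^n\Big(\bar t_k-\frac1{W_1}\Big)w(C_k)\,D\big(f(B),f_k\big). \tag{3.6}$$

For the second term, Proposition 1(ii) gives $\mathrm E[f(B)\mid x_1=a]=\mathrm Ef(B-x_{k(a)}+a)$. Since $k(a)$ is determined by $\mathcal C$, we also have $\mathrm Ef(B)=\mathrm Ef_{k(a)}$. By joint convexity, the second term is at most

$$\frac1{W_1}\,\mathrm E\sum_{k=1}^n\sum_{a\in C_k}w_a\,D\big(f(B-x_k+a),f_k\big)=\frac1{W_1}\,\mathrm E\sum_{k=1}^nw(C_k)\,D\big(f(B),f_k\big).$$

The equality uses Proposition 1(i). Adding (3.6) proves (3.4).

Under $\mathrm E_k$, both $\bar t_kw(C_k)$ and $g(B-x_k)$ are constants. By (3.3), replacing $f_k$ with $g(B-x_k)$ can only increase the right side of (3.4). Since $\bar t_k=\mathrm E(t_k\mid\mathcal G)$, we obtain

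$$\mathcal H(f(B))\le\mathrm E\sum_{c\in B}\tau_c\,w(C(c))\,D\big(f(B),g(B-c)\big).$$

Condition on $B$ and apply Proposition 1(iii). ∎

In Example 3, these are the Efron–Stein inequality [12] and the tensorization of entropy for product measures. Equality holds there when $f$ depends on one stratum and $g$ is its conditional expectation. So the constant 1 is optimal in every rank.

The sum in (3.1) can be computed from the observed sample. It is thus a conservative estimate of the variance of any statistic, and it requires no knowledge of the weights or of the joint inclusion probabilities.

Let $\mu$ be the law of $B$, and let $H(\cdot\mid\cdot)$ denote relative entropy. One step of the *down-up walk* deletes a uniformly chosen unit from the current basis. It then chooses a basis containing the remaining units, with probability proportional to $\mu$.

COROLLARY 4. — *The down-up walk $P$ has spectral gap at least $1/n$. For every law $\nu$ on the bases,*

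$$H(\nu P\mid\mu)\le\Big(1-\frac1n\Big)H(\nu\mid\mu).$$

*Proof.* — Let $A$ be $B$ with a uniformly chosen unit deleted, and take $g(A)=\mathrm E[f(B)\mid A]$. The right side in Theorem 2 is then $n[\mathcal H(f(B))-\mathcal H(g(A))]$. Hence

$$\mathcal H(g(A))\le(1-1/n)\,\mathcal H(f(B)).$$

For centered $f$ we have $\operatorname{Var}g(A)=\langle f,Pf\rangle_\mu$, which gives the gap. Taking $f=d\nu/d\mu$ gives the entropy contraction for the deletion step, first for $\nu$ of full support and then by continuity. The completion step does not increase relative entropy. ∎

These are the constants of [3] and [8]. The hypothesis of those papers can fail here.

*Example* 5. – In Example 1, take a set $J$ of $n-2$ units of weight $\varepsilon$, and units $1,2,3,4$ of weights $2,2,1,1$. With $u=6-w_i-w_j$,

$$p_{ij}:=\mu(J+i+j)=\int_0^\infty(1-e^{-\varepsilon t})^{n-2}(1-e^{-w_it})(1-e^{-w_jt})\,ue^{-ut}\,dt .$$

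As $\varepsilon\to0$, the ratio $p_{ij}/(\varepsilon^{n-2}(n-2)!)$ tends to

$$u\big[u^{1-n}-(u+w_i)^{1-n}-(u+w_j)^{1-n}+6^{1-n}\big],$$

which is asymptotic to $u^{2-n}$ as $n\to\infty$. Since $2\cdot4<3^2$, we have $p_{12}p_{34}>4p_{13}^2$ for large $n$ and sufficiently small $\varepsilon$. The form $\sum_{i<j}p_{ij}z_iz_j$ is then positive definite on the plane $z_1=z_2$, $z_3=z_4$. This form is a partial derivative of the generating polynomial of $\mu$, so strong log-concavity would allow it only one positive eigenvalue [6].

Inequality (3.2) is the starting point of the entropy method [5, Chapter 6]. As an illustration, the argument of Boucheron, Lugosi and Massart for self-bounding functions now applies to successive samples.

COROLLARY 5. — *Let $Z:\mathcal I\to[0,\infty)$. Suppose that for every basis $B_0$ the differences $Z(B_0)-Z(B_0-c)$, $c\in B_0$, lie in $[0,1]$ and have sum at most $Z(B_0)$. Then for every real $\lambda$,*

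$$\log\mathrm Ee^{\lambda Z(B)}\le(e^\lambda-1)\,\mathrm EZ(B).$$

*Proof.* — Let $G(\lambda)$ be the left side and $\phi(u)=e^u-u-1$. Apply (3.2) with $f=g=e^{\lambda Z}$. Since $\phi(-\lambda d)\le d\,\phi(-\lambda)$ for $0\le d\le1$, we get $\lambda G'-G\le\phi(-\lambda)G'$, that is, $(1-e^{-\lambda})G'\le G$. So $G(\lambda)/(e^\lambda-1)$ is nonincreasing on each half-line. Its limit at zero is $\mathrm EZ(B)$. ∎

This covers, for example, the number of distinct species in a weighted sample, and the number of colours on the minimum spanning tree of an edge-coloured graph.

Theorem 2 can also be integrated, which gives an inequality of Shearer type. For a law $\nu$ on the bases, let $\nu_s$ be the law obtained by retaining each unit independently with probability $s$.

THEOREM 3. — *Let $\mu$ be the law of an unordered successive sample from a finite matroid. For every law $\nu$ on the bases and $0<s<1$,*

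$$H(\nu_s\mid\mu_s)\le s\,H(\nu\mid\mu).$$

*Proof.* — By continuity we may assume that $\nu$ has full support. Let $f=d\nu_s/d\mu_s$ and $\eta(s)=H(\nu_s\mid\mu_s)$. For $A\in\mathcal I$ we have $\mu_s(A)=\mathrm P(B\supset A)s^{|A|}(1-s)^{n-|A|}$, and so

$$s\frac d{ds}\mu_s(A)=|A|\,\mu_s(A)-\sum_{c\notin A}\mu_s(A+c).$$

The same equation holds for $\nu_s$. Substituting both in $\eta'=\sum_A[\nu_s'(A)\log f(A)-\mu_s'(A)f(A)]$ gives

$$s\,\eta'(s)=\sum_A\mu_s(A)\sum_{c\in A}\Big[f(A)\log\frac{f(A)}{f(A-c)}-f(A)+f(A-c)\Big]. \tag{3.7}$$

Form a new matroid by replacing each unit $a$ with two parallel copies: a marked one of weight $sw_a$ and an unmarked one of weight $(1-s)w_a$. A successive sample from it is a successive sample from $M$ with independent marks, so its marked part has law $\mu_s$.

Apply (3.2) in the new matroid, with both functions equal to $f$ evaluated at the marked part. Unmarked units contribute nothing. The right side is therefore (3.7), while the left side is $\eta(s)$. Thus $\eta\le s\eta'$, and $\eta(s)/s$ is nondecreasing. Since $\eta\le H(\nu\mid\mu)$ on $(0,1)$, the limit of this ratio at 1 is at most $H(\nu\mid\mu)$. ∎

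We deduce Hoeffding's bound for U-statistics [17], with $n/(2k)$ in place of $\lfloor n/k\rfloor$.

COROLLARY 6. — *Let $1\le k\le n$, let $h$ be a real function of sets of $k$ units, and let $V$ be the average of $h$ over the $k$-subsets of $B$. Let $A$ be a uniformly chosen $k$-subset of $B$, and put $p=n/(2k)$. Then for every real $\lambda$,*

$$\mathrm Ee^{\lambda V}\le\big(\mathrm Ee^{\lambda h(A)/p}\big)^{p}.$$

*In particular, if $0\le h\le1$, then $\mathrm P(|V-\mathrm EV|\ge t)\le2e^{-nt^2/k}$ for all $t>0$.*

*Proof.* — Let $\nu$ be proportional to $e^{\lambda V}\mu$. Let $H_j$ be the relative entropy between the laws of a uniform $j$-subset under $\nu$ and under $\mu$. Then $H_j$ is nondecreasing in $j$, and

$$H(\nu_s\mid\mu_s)=\sum_j\binom njs^j(1-s)^{n-j}H_j .$$

A binomial variable with integer mean $k$ is at least $k$ with probability at least $1/2$ [18]. Theorem 3 with $s=k/n$ therefore gives $pH_k\le H_n$, which is trivial when $k=n$. By the variational formula for relative entropy,

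$$\log\mathrm Ee^{\lambda V}=\lambda\mathrm E_\nu V-H_n\le\lambda\mathrm E_\nu h(A)-pH_k\le p\log\mathrm Ee^{\lambda h(A)/p}.$$

The tail bound follows from Hoeffding's lemma. ∎

We finish by showing that the matroid hypothesis is necessary. Given any hereditary family $\mathcal I$, draw units with probabilities proportional to their weights, among those not yet drawn that keep the sample in $\mathcal I$. Stop when there are none. Define $B$, $\{y_k\}$, $S$ and $S'$ as before, with the sums running over the draws actually made.

THEOREM 4. — *For a hereditary family $\mathcal I$ on a finite set, the following are equivalent.*

(a) *$\mathcal I$ is a matroid.*

(b) *Inequality $(*)$ holds for all weights, all $b$ and all $\lambda$.*

(c) *$\mathrm Ee^{S}\le\mathrm Ee^{S'}$ for all weights and all $b$.*

(d) *Inequality* (3.1) *holds for all weights and all $f,g:\mathcal I\to\mathbb R$.*

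*Proof.* — Theorems 1 and 2 show that (a) implies (b) and (d). Jensen's inequality shows that (b) implies (c).

Suppose that (a) fails. For a hereditary family, it is enough to verify the axiom of Definition 1 on pairs with $|I\setminus J|=1$ and $|J\setminus I|=2$ [21, Theorem 39.1]. So there are a set $K$ and distinct units $a,c,d\notin K$ such that

$$K+a\in\mathcal I,\qquad K+c+d\in\mathcal I,\qquad K+a+c\notin\mathcal I,\qquad K+a+d\notin\mathcal I.$$

Give weight $1/\varepsilon$ to the units of $K$, weight 6 to $a$, weight 1 to each of $c$ and $d$, and weight $\varepsilon$ to all other units. Let $b$ be the indicator of $\{c,d\}$, and let $\varepsilon\to0$.

In the limit, $K$ is drawn first. With probability $3/4$ the next draw is $a$, which excludes both $c$ and $d$. Otherwise the next two draws are $c$ and $d$, in some order. Thus the bounded variables $S$ and $S'$ converge in law to $2\xi$ and $\xi+\xi'$, where $\xi,\xi'$ are independent Bernoulli variables with mean $1/4$.

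Since $\mathrm Ee^{2\xi}>(\mathrm Ee^\xi)^2$, statement (c) fails for small $\varepsilon$. For $f(A)=g(A)=|A\cap\{c,d\}|$, the left side of (3.1) tends to $3/4$ and the right side to $1/2$. So (d) fails as well. ∎
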